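# Tensor PCA, Pseudorandom Tensors and the Rank Limit of Noisy Tensor Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Barak and Moitra showed how to predict almost all entries of a slightly noisy $n\times n\times n$ tensor of rank $r$, with balanced factors and random signs, from $\tilde O(rn^{3/2})$ observations. Their guarantee is nontrivial up to rank about $n^{3/2}$, whereas inefficient algorithms reach rank about $n^2$. We give a reason for this gap. Assuming that tensor PCA is hard, a random tensor of rank $n^{3/2+\epsilon}$ can be perturbed, by a vanishing amount in every entry, so that it becomes computationally indistinguishable from a tensor of independent Gaussians. At rank $n^{3/2-\epsilon}$ this is unconditionally impossible.

Under the same assumption, approximate tensor rank is hard to estimate within a factor $n^{1/2-\epsilon}$. Moreover, every efficient algorithm that outputs a decomposition, alternating minimization included, needs $r^{4/3-\epsilon}$ terms on some noisy instances that Barak and Moitra solve. We also show that $rn^{3/2-\epsilon}$ observations are necessary at polynomial ranks below $n^{3/2}$, with vanishing independent noise, assuming the conjectured tradeoff between samples and bias for noisy 3-XOR.

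## 1 Introduction

A rank $r$ tensor of side length $n$ has $O(nr)$ parameters. If its factors are balanced and carry random signs, then $\tilde O(nr)$ random observations determine most of its entries approximately. Efficient algorithms are not known to come close to this. Barak and Moitra [2] used the sum-of-squares hierarchy to obtain a polynomial time algorithm that works with $\tilde O(rn^{3/2})$ observations. Their algorithm tolerates noise, allows the factors to overlap arbitrarily, and handles ranks as large as $n^{3/2-\epsilon}$.

The lower bound in [2] concerns constant rank. It accounts for the factor $n^{3/2}$, but leaves three questions. Is the additional factor $r$ necessary? Can anything be predicted once the rank exceeds $n^{3/2}$? And can alternating minimization work in the same generality, as Barak and Moitra ask in their conclusions? We answer all three for noisy tensors, under a hardness assumption about rank one.

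### 1.1 Tensor Prediction at Large Rank

We work with asymmetric tensors. Let $N=n^3$, and write $e$ for a position in $[n]^3$. A *spike* is a tensor $a\otimes b\otimes c$ with $a,b,c\in\{\pm1\}^n$. Throughout, $x,x_1,x_2,\dots$ are independent uniformly random spikes, and $G$ is an independent tensor of i.i.d. standard Gaussians, with law $\gamma$. The model is

$$M=T+H,\qquad T=\frac1{\sqrt r}\sum_{\ell=1}^r x_\ell ,\tag{1}$$

where $H$ is noise. We have scaled $T$ so that its entries have variance one.

The guarantee of [2, Corollary 1.2], in its asymmetric form, is as follows. Suppose that $r\to\infty$ and $\|H\|_\infty\le n^{-\Omega(1)}$. From $\tilde O(rn^{3/2})$ random entries of $M$ one can efficiently find $X$ with $X_e=(1\pm o(1))T_e$ at a $1-o(1)$ fraction of the positions. The noise may depend on $T$. The spikes may also be arbitrary, provided that each is multiplied by an independent random sign.

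An algorithm is *efficient* if it runs in randomized polynomial time with polynomial advice. As is customary for reductions between Gaussian problems, we allow real arithmetic and comparisons, Gaussian sampling, and evaluation of the Gaussian density $\varphi$, its distribution function $\Phi$, and $\Phi^{-1}$. We identify a test with its acceptance probability. Its *advantage* between two distributions is the absolute difference of its two expectations.

**Conjecture 1.** *Fix $\epsilon>0$. Let $m\le n^3$ and $\delta\in[0,1]$ satisfy $m\delta^2\le n^{3/2-\epsilon}$, and let $\Omega$ be a uniformly random set of $m$ positions. Every efficient test that sees $\Omega$ and the entries in $\Omega$ has advantage $o(1)$ between $G+\delta x$ and $G$.*

Taking signs of the observations gives a noisy 3-XOR formula with bias $\Theta(\delta)$. Thus Conjecture 1 is the Gaussian form of the conjectured tradeoff for noisy 3-XOR [5, 15, 24]. The case $m=n^3$ is the **tensor PCA conjecture** [10, 22], which is supported by sum-of-squares lower bounds [9] and by reductions from hypergraph planted clique [4]. Only Theorem 1.4(a) uses any other case.

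### 1.2 Our Results

#### 1.2.1 The construction

**Theorem 1.1** (Main theorem). *Assume the tensor PCA conjecture. Fix $\epsilon,K>0$ and let $1\le r\le n^K$. There is an efficient sampler that outputs independent random spikes $x_1,\dots,x_r$ and a tensor $H$ such that:*

*(a) $\|H\|_\infty\le n^{3/4+\epsilon}/\sqrt r$ with probability $1-n^{-\omega(1)}$;*

*(b) every efficient test has advantage at most $n^{-K}$ between the tensor $M$ in (1) and $G$, for all large $n$.*

The noise vanishes as soon as $r$ is polynomially larger than $n^{3/2}$. This threshold is optimal.

**Proposition 1.2.** *Fix $\epsilon>0$ and let $r\le n^{3/2-\epsilon}$. There is an efficient test that accepts $G$ with probability $1-o(1)$ and, for large $n$, rejects every $M$ of the form (1) with $\|H\|_\infty\le1/2$, whatever the spikes are.*

Call the least rank of a tensor within entrywise distance $\eta$ of $M$ the *$\eta$-rank* of $M$. For $\eta=o(1)$, a Gaussian tensor has $\eta$-rank above $n^2/\log^2n$ with high probability (Lemma 6.1). Most of this rank cannot be certified.

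**Corollary 1.3.** *Assume the tensor PCA conjecture. Fix $\epsilon\in(0,1/4)$ and let $\eta=n^{-\epsilon/4}$. No efficient algorithm certifies, with constant probability, that $G$ has $\eta$-rank above $n^{3/2+\epsilon}$. No efficient algorithm approximates $\eta$-rank within a factor $n^{1/2-2\epsilon}$.*

#### 1.2.2 Lower bounds

Taking signs in the guarantee of [2] gives predictions in $[-1,1]$ whose average correlation with $T_e$ is $\sqrt{2/\pi}-o(1)$. We rule out any constant correlation, even when the noise is independent.

**Theorem 1.4.** *Fix $\beta,\epsilon>0$ and let $r=\lfloor n^\beta\rfloor$. There is $c>0$ such that the following hold for $M=T+n^{-c}G$.*

*(a) Let $\beta<3/2$ and assume Conjecture 1. If an efficient algorithm sees $m\le rn^{3/2-\epsilon}$ random entries of $M$ and outputs $X\in[-1,1]^N$, then $\frac1N\mathbb E\langle X,T\rangle=o(1)$.*

*(b) Let $\beta>3/2$ and assume the tensor PCA conjecture. If an efficient algorithm sees every entry of $M$ except $M_e$ and outputs $X_e\in[-1,1]$, then $|\mathbb E X_eT_e|\le n^{-\Omega(1)}$.*

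So, under these assumptions, neither the sample complexity nor the range of ranks in [2] can be improved by a polynomial factor.

The algorithm of [2] outputs the solution of a semidefinite program, with no short decomposition. Our last result shows that this is unavoidable.

**Theorem 1.5.** *Assume the tensor PCA conjecture. Fix $\beta\in(0,3/2)$ and $\epsilon\in(0,1)$, and let $r=\lfloor n^\beta\rfloor$. There is a distribution on pairs $(T,M)$ with the following properties.*

*(a) $\sqrt r\,T$ is a sum of $r$ spikes with independent random signs, and $\|M-T\|_\infty\le n^{-\Omega(1)}$ with probability $1-o(1)$.*

*(b) Suppose an efficient algorithm reads all of $M$ and outputs at most $r^{4/3-\epsilon}$ rank one tensors, with sum $X$. Then the expected fraction of positions with $X_eT_e>0$ is at most $1/2+o(1)$.*

By (a), the algorithm of [2] succeeds on these instances from a vanishing fraction of the entries. By (b), alternating minimization with $r^{4/3-\epsilon}$ components does no better than guessing. This holds for any efficient initialization, regularization or restart rule, and any polynomial number of iterations.

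### 1.3 Tradeoffs via Reductions?

One motivation for studying hierarchies in [2] was that reductions rarely preserve natural input distributions. Here there is a more specific difficulty. To pass from rank one to rank $r$, we would like to invoke the assumption once for each spike. But a single spike can be detected with inverse polynomial advantage, and $r$ such errors add up to far more than one.

Our approach is to identify this error precisely and undo it after each step. The resulting lower bounds apply to all efficient algorithms. In exchange they are conditional, and they need noise that is polynomially small but nonzero.

### 1.4 Further Related Work

Exact completion from $\tilde O(rn^{3/2})$ entries is possible for orthogonal factors [21] and for random overcomplete factors [12]. Foster and Risteski [7] derived a lower bound for arbitrary predictors from noisy 3-XOR, concerning the dependence on $n$. Guarantees for alternating minimization and its variants assume orthogonal [11] or robustly linearly independent [14] factors.

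The closest evidence for a barrier at rank $n^{3/2}$ is Wein's lower bound against low-degree polynomials for recovering a component of a random tensor [28]. Kunisky, Moore and Wein [13] gave low-degree evidence for a computational central limit theorem in another tensor ensemble. Exact tensor rank is hard to approximate within a constant slightly above one [3, 25, 26], and approximations with $O(r^2)$ terms can be found efficiently [25]. We know of no earlier reduction that gives pseudorandom tensors of approximate rank $n^{2-\Omega(1)}$, or the optimal dependence on $r$ in tensor prediction.

We borrow several ideas. Nagda and Raghavendra [16] showed, assuming the planted clique conjecture, that efficient tests for planted clique essentially cannot beat the low-degree advantage. Their method is to damp the high-degree part of a test with a noise operator; see also Hirahara and Shimizu [8]. Section 4 adapts that method to tensor PCA. Deriving hardness of certification from a planted distribution that is hard to detect is the approach of [1]. Section 5 uses Rosenblatt's triangular transformation [23]. Our contribution is to combine these into a process that can be run for polynomially many steps while its accumulated corrections stay small.

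## 2 Connections Between Rank One and Rank $r$

This section is an informal guide to the proof. Let $P_\delta$ be the law of

$$\sqrt{1-\delta^2}\,G+\delta x .$$

For $\delta\ll n^{-3/4}$, the conjecture says that $P_\delta$ looks like $\gamma$. So we can trade a $\delta^2$ share of the Gaussian noise for one spike. After somewhat more than $\delta^{-2}$ trades, almost nothing but spikes would remain.

As it stands this fails. For the tensor in (1), consider the sum of $T_{ijk}T_{i'jk}T_{ij'k'}T_{i'j'k'}$ over $i\ne i'$, $j\ne j'$ and $k\ne k'$. Its mean is about $n^6/r$. For a Gaussian tensor the same sum has mean zero and standard deviation of order $n^3$. This discrepancy persists until $r$ is about $n^3$.

The remedy has two parts. First, the conjecture implies that efficient tests see $P_\delta$ as though its density were an explicit polynomial of constant degree, up to any desired inverse polynomial error.

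Second, this polynomial differs from $1$ by about $\delta^4n^3$, and the difference is spread evenly over $n^3$ coordinates. It can therefore be removed by moving each entry by about $\delta^4n^{3/2}$. Over $\delta^{-2}$ steps these corrections total about $\delta^2n^{3/2}$. This is small exactly when tensor PCA is conjectured to be hard.

## 3 Hermite Polynomials and Planted Tensors

Norms and inner products of functions are taken in $L^2(\gamma)$ unless indicated otherwise. Let $h_j$ be the orthonormal Hermite polynomials, and let $h_\alpha(y)=\prod_eh_{\alpha_e}(y_e)$. Write $f^{\le D}$ for the projection of $f$ onto degree at most $D$. The noise operator

$$U_\rho f(y)=\mathbb E f\big(\rho y+\sqrt{1-\rho^2}\,G\big)$$

satisfies $U_\rho h_\alpha=\rho^{|\alpha|}h_\alpha$.

We use two standard facts about a nonzero polynomial $q$ of degree at most $D$. Hypercontractivity [17] gives, for $t$ larger than a constant depending on $D$,

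$$\|q\|_4\le3^{D/2}\|q\|,\qquad \Pr\big[|q(G)|\ge t\|q\|\big]\le\exp\big(-\Omega_D(t^{2/D})\big).\tag{2}$$

The Carbery–Wright inequality [6] gives, for all $t>0$,

$$\Pr\big[|q(G)|\le t\|q\|\big]=O(Dt^{1/D}).\tag{3}$$

**Definition 3.1.** Let $\hat L(\alpha)=\mathbb E_{P_\delta}h_\alpha$ and $L_{\delta,D}=\sum_{|\alpha|\le D}\hat L(\alpha)h_\alpha$.

Thus $\mathbb E_{P_\delta}q=\langle q,L_{\delta,D}\rangle$ for every polynomial $q$ of degree at most $D$.

**Lemma 3.2.** *For fixed $D$, any $\delta\le n^{-3/4}$ and any position $e$,*

$$\|L_{\delta,D}-1\|=O(\delta^4n^3),\qquad\Big(\sum_{|\alpha|\le D,\ \alpha_e>0}\hat L(\alpha)^2\Big)^{1/2}=O(\delta^4n^{3/2}).$$

*Proof.* Since $h_j(-1)=(-1)^jh_j(1)$, we have

$$\hat L(\alpha)=\mathbb E\,U_\delta h_\alpha(x)=\delta^{|\alpha|}\prod_eh_{\alpha_e}(1)\cdot\mathbb E\prod_ex_e^{\alpha_e}.$$

View $\alpha$ as a multiset of positions. Call it even if, in each of the three modes, every index occurs an even number of times. The last expectation is one for even $\alpha$ and zero otherwise.

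There are no even multisets of odd size. An even multiset of size two is a repeated position, and its coefficient vanishes because $h_2(1)=0$. For even $j\ge4$, pairing up the indices in each mode shows that there are $O_j(n^{3j/2})$ even multisets of size $j$. Hence

$$\|L_{\delta,D}-1\|^2\le\sum_{j=4}^DO\big((\delta^2n^{3/2})^j\big)=O(\delta^8n^6).$$

By symmetry, the sum in the second bound does not depend on $e$. Each $\alpha$ contributes to it for at most $D$ positions, so it is at most $D\|L_{\delta,D}-1\|^2/N$. ∎

We will use the conjecture in the following form. For fixed $\epsilon>0$ and $\delta\le n^{-3/4-\epsilon}$, efficient tests have advantage $o(1)$ between $P_\delta$ and $\gamma$. To see this, multiply an instance with bias $\delta/\sqrt{1-\delta^2}$ by $\sqrt{1-\delta^2}$. The planted law becomes $P_\delta$, and the null law changes by $O(\delta^2\sqrt N)=o(1)$ in total variation.

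## 4 Efficient Tests See Only Low Degrees

In the next lemma it is essential that $D$ does not depend on the running time of the test.

**Lemma 4.1.** *Assume the tensor PCA conjecture. Fix $\epsilon,K>0$ and let $D=\lceil(2K+4)/\epsilon\rceil$. For every efficient test $f$, every sequence $\delta\le n^{-3/4-\epsilon}$ and all large $n$,*

$$\big|\mathbb E_{P_\delta}f-\langle f,L_{\delta,D}\rangle\big|\le n^{-K}.$$

*Proof.* Spikes form a group under entrywise multiplication, and this group preserves $\gamma$, $P_\delta$ and $L_{\delta,D}$. Multiplying the input by a random spike before running $f$ therefore changes neither term. So we may assume that $f$ is invariant under the group.

Let $g=f-f^{\le D}$, which is also invariant. The difference to be bounded is $\mu=\mathbb E_{P_\delta}g$. Suppose that $|\mu|>n^{-K}$ for infinitely many $n$, and restrict attention to these $n$. Set

$$\rho=n^{-\epsilon/2},\qquad\delta'=\delta/\rho\le n^{-3/4-\epsilon/2},\qquad F=U_\rho g.$$

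Note that $\rho^D\le n^{-K-2}$. We show that $|F|$ distinguishes $P_{\delta'}$ from $\gamma$.

*The null case.* We have $\|g\|\le1$, and $g$ has no terms of degree at most $D$. Hence $\|F\|\le\rho^D$, and $|F(G)|\le n^{-K-1}$ with probability $1-o(1)$.

*The planted case.* Condition on $x$, and let $g_x(w)=g(\sqrt{1-\delta^2}\,w+\delta x)$. By invariance, the law of $g_x(G)$ does not depend on $x$. Thus $\mathbb Eg_x(G)=\mu$ and $\|g_x\|^2=\mathbb E_{P_\delta}g^2$. By (2) and Lemma 3.2,

$$\mathbb E_{P_\delta}(f^{\le D})^2=\langle(f^{\le D})^2,L_{\delta,2D}\rangle\le3^D\|L_{\delta,2D}\|=O(1).$$

Since $f$ is bounded, it follows that $\|g_x\|=O(1)$.

We have $\rho\delta'=\delta$ and $\rho^2(1-\delta'^2)+(1-\rho^2)=1-\delta^2$. Therefore

$$F\big(\sqrt{1-\delta'^2}\,G+\delta'x\big)=U_\tau g_x(G),\qquad\text{where }\tau=\rho\sqrt{\frac{1-\delta'^2}{1-\delta^2}}\le\rho.$$

Write $U_\tau g_x=A+B$ with $A=(U_\tau g_x)^{\le D}$. The polynomial $A$ has mean $\mu$, so $\|A\|>n^{-K}$. By (3), $|A(G)|\ge4n^{-K-1}$ with probability $1-o(1)$. Also $\|B\|=O(\rho^D)$, so $|B(G)|\le n^{-K-1}$ with probability $1-o(1)$. Thus $|F|\ge3n^{-K-1}$ with probability $1-o(1)$ under $P_{\delta'}$.

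*Computing $F$.* We can estimate $U_\rho f(y)$ within $\frac12n^{-K-1}$, with high probability, by running $f$ on $\lceil n^{2K+3}\rceil$ noisy copies of $y$. The polynomial $U_\rho f^{\le D}$ has $n^{O(D)}$ coefficients, which we take as advice. Comparing the resulting estimate of $|F|$ with $2n^{-K-1}$ gives an efficient test with advantage $1-o(1)$. This contradicts the conjecture. ∎

## 5 Repairing One Step

The polynomial $L_{\delta,D}$ can be negative. We approximate it by a probability density, and then transport that density to $\gamma$. This section uses no hardness assumption.

**Lemma 5.1.** *Fix $\epsilon>0$ and $D$, and let $0<\delta\le n^{-3/4-\epsilon}$. For large $n$ there are a probability measure $\nu_\delta$ and an efficient map $\Psi_\delta:\mathbb R^N\to\mathbb R^N$ such that:*

*(a) $\int\big|\frac{d\nu_\delta}{d\gamma}-L_{\delta,D}\big|\,d\gamma=n^{-\omega(1)}$, uniformly in $\delta$;*

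*(b) if $Y\sim\nu_\delta$, then $\Psi_\delta(Y)\sim\gamma$;*

*(c) $\|\Psi_\delta(y)-y\|_\infty\le\delta^4n^{3/2+\epsilon}$ for every $y$.*

*Proof.* Number the positions $1,\dots,N$. Let $L_e$ be the conditional expectation of $L=L_{\delta,D}$ under $\gamma$ given $y_1,\dots,y_e$. Then $L_0=1$, $L_N=L$, and

$$L_e-L_{e-1}=\sum_{j=1}^Dc_{e,j}(y_{<e})\,h_j(y_e)$$

for explicit polynomials $c_{e,j}$ of degree at most $D$. Lemma 3.2 gives

$$\|c_{e,j}\|=O(\delta^4n^{3/2}),\qquad\|L_e-1\|=O(n^{-4\epsilon}).\tag{4}$$

*The measure.* Call a prefix $y_{<e}$ good if $L_{e-1}\ge1/2$ and $|c_{e,j}|\le\delta^4n^{3/2+\epsilon/2}$ for all $j$. For $1\le j\le D$, let $\mu_j$ be the Gaussian mean of $h_j(t)$ conditioned on $|t|\le\log n$. Then $|\mu_j|=n^{-\omega(1)}$. For a good prefix define

$$u_e(t)=\frac{\mathbf 1[|t|\le\log n]}{L_{e-1}}\sum_{j=1}^Dc_{e,j}\cdot\big(h_j(t)-\mu_j\big).$$

For any other prefix let $u_e=0$. In both cases $u_e$ has Gaussian mean zero. For large $n$,

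$$\|u_e\|_\infty\le\kappa:=\tfrac18\delta^4n^{3/2+\epsilon}\le\tfrac12.$$

Define $\nu_\delta$ by giving $y_e$ the conditional density $(1+u_e)\varphi$, given $y_{<e}$.

Let $\mathcal G$ be the set of $y$ such that all prefixes are good, $L(y)\ge1/2$, and $\|y\|_\infty\le\log n$. By (2), (4) and a union bound, $\gamma(\mathcal G^c)=n^{-\omega(1)}$. On $\mathcal G$,

$$1+u_e(y_e)=\frac{L_e-\sum_jc_{e,j}\mu_j}{L_{e-1}}=\frac{L_e}{L_{e-1}}\big(1\pm n^{-\omega(1)}\big).$$

The product over $e$ telescopes, so $d\nu_\delta/d\gamma=(1\pm n^{-\omega(1)})L$ on $\mathcal G$.

By Cauchy–Schwarz, $\int_{\mathcal G^c}|L|\,d\gamma=n^{-\omega(1)}$. Since $\int L\,d\gamma=1$, we also get $\nu_\delta(\mathcal G^c)=n^{-\omega(1)}$. This proves (a).

*The map.* Let $F_e$ be the distribution function of $(1+u_e)\varphi$, which depends on $y_{<e}$. Set

$$\Psi_\delta(y)_e=\Phi^{-1}(F_e(y_e)).$$

Under $\nu_\delta$, the variable $F_e(y_e)$ is uniform on $[0,1]$ conditionally on $y_{<e}$. This proves (b). The map is efficient, because the polynomials have $n^{O(D)}$ terms and $h_j\varphi$ has antiderivative $-h_{j-1}\varphi/\sqrt j$.

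For (c), let $t\le0$ and $t'=\Phi^{-1}(F_e(t))$. Then $\Phi(t')/\Phi(t)\in[1-\kappa,1+\kappa]$. In particular $\Phi(t')\le3/4$, so $t'<1$. Also $|\log\Phi(t')-\log\Phi(t)|\le2\kappa$. The derivative of $\log\Phi$ exceeds $1/4$ on $(-\infty,1]$, and hence $|t'-t|\le8\kappa$. For $t\ge0$, apply the same argument to the upper tails. ∎

## 6 The Sampler, and Assembling the Pieces

**Proof of Theorem 1.1.** Take $D$ from Lemma 4.1 with parameters $\epsilon/2$ and $2K+1$. Use Lemma 5.1 with $\epsilon/2$ and this $D$. Set

$$\sigma=n^{3/4+\epsilon/2},\qquad v_s=\sigma^2+s,\qquad\delta_s=v_s^{-1/2}.$$

The sampler starts from $Y_0=G$ and computes

$$Y_s=\Psi_{\delta_s}\Big(\sqrt{1-\delta_s^2}\,Y_{s-1}+\delta_sx_s\Big),\qquad s=1,\dots,r.$$

It sets $M=Y_r$ and $H=M-T$.

*The noise is small.* Since $v_s(1-\delta_s^2)=v_{s-1}$, Lemma 5.1(c) gives

$$\sqrt{v_s}\,Y_s=\sqrt{v_{s-1}}\,Y_{s-1}+x_s+E_s,\qquad\|E_s\|_\infty\le v_s^{-3/2}n^{3/2+\epsilon/2}.$$

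We have $\sum_{s\ge1}v_s^{-3/2}\le2/\sigma$, so $E=\sum_sE_s$ satisfies $\|E\|_\infty\le2n^{3/4}$. Summing over $s$ yields

$$H=\frac{\sigma G+E}{\sqrt{v_r}}-\Big(1-\sqrt{r/v_r}\Big)T.$$

Here $0\le1-\sqrt{r/v_r}\le\sigma/\sqrt r$. With probability $1-n^{-\omega(1)}$, both $\|G\|_\infty$ and $\|T\|_\infty$ are at most $\log n$. In that case

$$\|H\|_\infty\le\frac{2\sigma\log n+2n^{3/4}}{\sqrt r},$$

which proves (a).

*The output is pseudorandom.* Let $Q_s$ be the law of the output when $Y_s$ is replaced by a fresh Gaussian tensor and only steps $s+1,\dots,r$ are run. Then $Q_0$ is the law of $M$, and $Q_r=\gamma$.

Fix an efficient test $f$. Let $f_s$ be the test that, on input $y$, sets $Y_s=\Psi_{\delta_s}(y)$, runs the remaining steps with its own spikes, and applies $f$. By construction and Lemma 5.1(b),

$$\mathbb E_{Q_{s-1}}f=\mathbb E_{P_{\delta_s}}f_s,\qquad\mathbb E_{Q_s}f=\mathbb E_{\nu_{\delta_s}}f_s.$$

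Take as advice the index $s=s(n)$ for which these differ the most. Then $f_s$ is efficient. By Lemma 4.1, the first quantity is within $n^{-2K-1}$ of $\langle f_s,L_{\delta_s,D}\rangle$. By Lemma 5.1(a), the second is within $n^{-\omega(1)}$ of the same number. The advantage of $f$ is therefore at most $2rn^{-2K-1}\le n^{-K}$. ∎

**Proof of Proposition 1.2.** Let $M_1,\dots,M_n$ be the slices of $M$, and define

$$A(M)=\Big\|\sum_iM_i\otimes M_i-n\,\mathrm{vec}(I)\mathrm{vec}(I)^{\mathsf T}\Big\|_{\rm op}.$$

Hopkins, Shi and Steurer [10] proved that $A(G)=\tilde O(n^{3/2})$ with high probability. Accept if $A(M)\le n^{3/2+\epsilon/2}$ and $\|M\|_F\ge0.9\sqrt N$. Then $G$ is accepted with probability $1-o(1)$.

For unit vectors $a,b,c$, Cauchy–Schwarz gives

$$\langle M,a\otimes b\otimes c\rangle^2\le\sum_i(b^{\mathsf T}M_ic)^2\le A(M)+n.$$

An accepted $M$ thus has $\langle M,T\rangle\le\sqrt{rN(A(M)+n)}=o(N)$. If also $\|H\|_\infty\le1/2$, then

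$$\langle M,T\rangle\ge\|M\|_F\big(\|M\|_F-\|H\|_F\big)\ge0.36N,$$

which is a contradiction. ∎

The next lemma is a standard counting argument. It places no bound on the size of the factors.

**Lemma 6.1.** *With probability $1-o(1)$, every tensor $X$ of rank at most $n^2/\log^2n$ satisfies $X_eG_e>0$ at no more than $(1/2+1/\sqrt{\log n})N$ positions.*

*Proof.* Warren's theorem [27], in the version that allows zero signs [19], says that $N$ real polynomials of degree at most $k$ in $v\le N$ variables have at most $(O(kN/v))^v$ sign patterns. The entries of $X$ are cubic polynomials in $v=3n\lfloor n^2/\log^2n\rfloor$ variables. So $X$ has one of $\exp(o(N/\log n))$ sign patterns. By Hoeffding's inequality, each pattern violates the conclusion with probability at most $\exp(-2N/\log n)$. ∎

**Proof of Corollary 1.3.** Apply Theorem 1.1 with $r=\lfloor n^{3/2+\epsilon}\rfloor$, $K=2$, and $\epsilon/5$ in place of $\epsilon$. With probability $1-o(1)$, the tensor $M$ has $\eta$-rank at most $r$. A sound certifier that succeeded on $G$ with constant probability would therefore distinguish $M$ from $G$.

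With high probability, a $1-o(1)$ fraction of the entries of $G$ exceed $\eta$ in absolute value. Any tensor within distance $\eta$ of $G$ has the same signs at those entries. By Lemma 6.1, the $\eta$-rank of $G$ exceeds $n^2/\log^2n$ with high probability. An $n^{1/2-2\epsilon}$-approximation would thus also distinguish $M$ from $G$. ∎

## 7 Lower Bounds for Prediction

To prove Theorem 1.4, we hide the unknown spike among $r-1$ spikes of our own. The algorithm sees only their sum, so it cannot favor ours.

**Proof of Theorem 1.4(a).** Extra observations can be discarded. So we may assume that $\epsilon<\min(\beta,3-2\beta)$ and $m=\lfloor rn^{3/2-\epsilon}\rfloor$. Let

$$c=\epsilon/4,\qquad\sigma=n^{-c}\sqrt r,\qquad\delta=1/\sigma.$$

Then $2m\delta^2\le2n^{3/2-\epsilon/2}$, so Conjecture 1 applies with $2m$ observations.

Suppose that $\mathbb E\langle X,T\rangle\ge\kappa N$ for a constant $\kappa>0$ and infinitely many $n$. (If the correlation is negative, replace $X$ by $-X$.) Since $m=o(N)$, we may assume after decreasing $\kappa$ that $X$ is zero at the observed positions.

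We are given $2m$ entries of $Y$, which is either $G+\delta x_1$ or $G$. Split their positions randomly into halves $\Omega_1$ and $\Omega_2$. Draw $x_2,\dots,x_r$, and run the algorithm on the entries in $\Omega_1$ of

$$\frac{\sigma Y+x_2+\dots+x_r}{\sqrt r}.$$

Let $W=\sum_{e\in\Omega_2}X_eY_e$, and accept if $W\ge w$, where $w=\kappa\delta m/(4\sqrt r)$. Our choice of $\epsilon$ gives

$$w/\sqrt m=\Theta(n^{3/4-\beta/2-\epsilon/4})\to\infty.$$

In the null case $W$ has mean zero and variance at most $m$, so we accept with probability $o(1)$.

In the planted case the algorithm receives exactly the input in the theorem. Let $z_\ell=\langle X,x_\ell\rangle/N$. These variables are exchangeable, so $\mathbb Ez_1\ge\kappa/\sqrt r$.

Let $\Gamma$ be the Gram matrix of the vectors $x_\ell/\sqrt N$. Then

$$\sum_\ell z_\ell^2\le\|\Gamma\|_{\rm op}\le1+\|\Gamma-I\|_F,\qquad\mathbb E\|\Gamma-I\|_F^2\le r^2/N\le1.$$

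Hence $\mathbb Ez_1^2\le2/r$. By Cauchy–Schwarz, the event $z_1\ge\kappa/(2\sqrt r)$ has probability at least $\kappa^2/8$.

Condition on everything except $\Omega_2$ and the Gaussian noise outside $\Omega_1$. On this event, $W$ has mean $\delta mz_1N/(N-m)\ge2w$ and variance at most $2m$. We therefore accept with probability at least $\kappa^2/8-o(1)$, which contradicts Conjecture 1. ∎

Above rank $n^{3/2}$ there are too few entries for this validation step to work. Lemma 4.1 takes its place.

**Proof of Theorem 1.4(b).** Let

$$c=(\beta-3/2)/4,\qquad\sigma=n^{-c}\sqrt r,\qquad\delta=(\sigma^2+1)^{-1/2}.$$

Then $\delta=\Theta(n^{-3/4-c})$. If $Y\sim P_\delta$ has spike $x_1$, then $(Y/\delta+x_2+\dots+x_r)/\sqrt r$ is distributed as $M$. Let $p(y)$ be the expected prediction when this tensor is formed from $y$ and fresh spikes $x_2,\dots,x_r$. The function $p$ does not depend on $y_e$. By exchangeability,

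$$\mathbb EX_eT_e=\sqrt r\;\mathbb E\big[p(Y)(x_1)_e\big].$$

Let $f(y)=p(y)\,\mathrm{sign}(y_e)$, so that $(1+f)/2$ is an efficient test. Given $x_1$, the entries of $Y$ are independent. Thus

$$\mathbb E_{P_\delta}f=\lambda\,\mathbb E\big[p(Y)(x_1)_e\big],\qquad\text{where }\lambda=2\Phi\big(\delta/\sqrt{1-\delta^2}\big)-1=\Theta(\delta).$$

We have $\|f\|\le1$, and the Hermite coefficients of $f$ vanish unless $\alpha_e>0$. Lemma 3.2 and Lemma 4.1, with $K$ sufficiently large, give $|\mathbb E_{P_\delta}f|=O(\delta^4n^{3/2})$. Consequently

$$|\mathbb EX_eT_e|=O(\sqrt r\,\delta^3n^{3/2})=O(n^{-c}).\qquad∎$$

**Proof of Theorem 1.5.** Let $k=\lfloor r^{2/3-\epsilon/4}\rfloor$. Then $k=o(n)$, both $n$ and $r$ are polynomial in $k$, and $r\ge k^{3/2+\Omega(1)}$. Theorem 1.1 in dimension $k$ gives a pair $(T',M')$ such that $M'$ is pseudorandom and $\|M'-T'\|_\infty\le k^{-\Omega(1)}$ with high probability.

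Fix a map $\pi:[n]\to[k]$ whose fibers differ in size by at most one. Define

$$M_{i_1i_2i_3}=M'_{\pi(i_1)\pi(i_2)\pi(i_3)},$$

and define $T$ from $T'$ in the same way. Repeating coordinates turns spikes into spikes. These spikes are independent and each has a symmetric distribution, so they carry independent random signs. This proves (a).

For (b), consider the following efficient test on $k\times k\times k$ tensors. Enlarge the input to a tensor $M$ as above, run the algorithm, choose a random position $e$, and accept if $X_eM_e>0$.

First suppose that the input is Gaussian and satisfies the conclusion of Lemma 6.1. In each mode, choose a random representative of each fiber of $\pi$. The restriction of $X$ to these representatives has rank at most $r^{4/3-\epsilon}\le k^2/\log^2k$. It therefore agrees in sign with the input on at most a $1/2+o(1)$ fraction of its positions. Every position of $X$ is selected with probability $(1+o(1))k^3/n^3$. Averaging over the representatives shows that the test accepts with probability at most $1/2+o(1)$.

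By pseudorandomness, the same bound holds on input $M'$. Finally, each $T_e$ converges in law to a standard Gaussian, while $\|M-T\|_\infty=o(1)$ with high probability. So $M_eT_e>0$ with probability $1-o(1)$, and (b) follows. ∎

## Conclusions

Under Conjecture 1, the dependence on the rank in [2] is optimal up to subpolynomial factors. If tensor PCA is hard, then just above rank $n^{3/2}$ a nearly low rank tensor can look entirely random.

Two questions remain open. First, our instances have polynomially small noise, and we do not know whether tensors of exact rank $n^{3/2+\epsilon}$ can be pseudorandom. In particular, our results do not exclude algorithms that rely on exact low rank. Second, the number of terms that an efficient algorithm needs to approximate a noisy rank $r$ tensor now lies, conditionally, between $r^{4/3-\epsilon}$ and $O(r^2)$. It would be interesting to determine the exponent.

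## A Tensors of Higher Order

Fix $d\ge3$, let $N=n^d$, and let a spike be a product of $d$ sign vectors. Detecting $\delta x$ in Gaussian noise becomes statistically possible when $\delta$ is of order $n^{-(d-1)/2}$ [18]. The order $d$ tensor PCA conjecture says that efficient tests nevertheless have advantage $o(1)$ whenever $\delta\le n^{-d/4-\epsilon}$; see [9, 20] for evidence.

In Lemma 3.2 there are now $O_j(n^{dj/2})$ even multisets of size $j$. For $\delta\le n^{-d/4}$, the two bounds become $O(\delta^4n^d)$ and $O(\delta^4n^{d/2})$. The proofs of Lemma 4.1, Lemma 5.1 and Theorem 1.1 then apply with $n^{3/4}$ replaced by $n^{d/4}$ and $n^{3/2}$ by $n^{d/2}$. Under the order $d$ conjecture, Theorem 1.1 therefore holds with

$$\|H\|_\infty\le n^{d/4+\epsilon}/\sqrt r.$$

A tensor of rank $R$ has $dnR$ parameters, so Lemma 6.1 holds up to rank $n^{d-1}/\log^2n$. The gap in Corollary 1.3 becomes $n^{d/2+\epsilon}$ versus $n^{d-1}/\log^2n$.

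Finally, take $k=\lfloor r^{2/d-\epsilon/(2d)}\rfloor$ in the proof of Theorem 1.5. Under the same conjecture, that theorem then holds for $0<\beta<d/2$, with $r^{2-2/d-\epsilon}$ in place of $r^{4/3-\epsilon}$.
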